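# Adaptive Estimation on a Circular Track: A Rate–Distortion Limit for Radial Kernels, and Multiscale Kernels That Escape It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobade, Majumdar, Pereira, Kurdila and Ferris estimate the profile of a circular road with an adaptive law that evolves in a reproducing kernel Hilbert space (RKHS), using either a radial kernel or a multiscale B-spline kernel. This paper asks how accurate the map can be at a given time when the kernel and gain are chosen as well as possible within each family. The speed is constant and the measurements are free of noise. There are three results. 1) For every radial kernel and scalar gain, the mean square error at time $T$ on a stationary road with nonincreasing spectrum is at least Shannon's Gaussian distortion–rate function at $-T\operatorname{tr}A$ nats, less an explicit correction that does not depend on the kernel. Here $A$ is the system matrix. 2) In the limit of long tracks the bound is sharp: exactly for scalar plants, and asymptotically in the number of laps for controllable plants and power law spectra. 3) Reweighted multiscale kernels obey no such bound. For B-splines of any order at least two, tuning the gain and the weights of two levels makes the $L^2$ error after one lap arbitrarily small on any given compact set of continuous roads.

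## 1. Introduction

### 1.1 Motivation: How Much of a Road Can Be Learned in One Lap?

The RKHS embedding method of [1] is illustrated there by a vehicle that maps a closed track from the motion of its suspension. Let the track be $\Omega=\mathbb R/L\mathbb Z$, and let the speed be a constant $v>0$. The plant, estimator and learning law are

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bf(vt),\\
\dot{\hat x}(t)&=A\hat x(t)+B\hat f(t,vt), &\hat x(0)&=x(0),\\
\partial_t\hat f(t,s)&=K(s,vt)\,B^TP\big(x(t)-\hat x(t)\big), &\hat f(0,\cdot)&=0 .
\end{aligned}\tag{1.1}
$$

Here $f$ is the unknown road, $A\in\mathbb R^{d\times d}$ is Hurwitz, $0\ne B\in\mathbb R^d$, and $A^TP+PA=-Q$ for a symmetric positive definite $Q$. If the RKHS $H$ has kernel $\kappa$ and the gain operator is $\Gamma^{-1}$, then $K(s,s')=(\Gamma^{-1}\kappa_{s'},\kappa_s)_H$. A scalar gain simply multiplies the kernel.

The experiments in [1] compare Gaussian and B-spline kernels, in one case after a single lap. They suggest a question: what is the best that either kind of kernel can do in a given time? The data impose no limit, because one lap of exact state measurements determines $f$. One might therefore expect a suitable kernel and a large gain to give any desired accuracy. We show that this is false for radial kernels and true for reweighted multiscale kernels.

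### 1.2 Related Research

#### 1.2.1 Adaptive Estimation in an RKHS

Reference [1] proves well-posedness, stability and convergence of finite dimensional approximations. Later work gives convergence as $t\to\infty$ under partial persistence of excitation [2], sufficient conditions for excitation [3], and approximation rates in terms of the fill distance [4]. Nonparametric adaptive laws are also studied in [5]. Kernel learning laws for periodic tasks go back to [6], and the time invariant form of such laws for harmonic regressors is known from [7]. We know of no earlier lower bound on the finite time $L^2$ error of (1.1) that is uniform over radial kernels and gains, and of no earlier separation of the two kernel families.

#### 1.2.2 Information Limits

Entropy bounds for adaptive systems, such as those in [8], limit the information contained in the observations. The limit found here has a different source, since the observations are exact. It is a property of the learning law. Connections between Bode integrals and Shannon theory are familiar in feedback communication [9]. For the distortion–rate function we refer to [10].

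#### 1.2.3 Broadband Matching and Structured Matrices

Several ideas below come from network theory. On a long track, one lap multiplies each harmonic of the error by a reflection coefficient. Our lower bound is a finite time counterpart of the Bode–Fano bound [11], and the kernel design in Section 4 follows the classical synthesis of a matching network from its reflection coefficient [11, 12]. Time-varying networks can exceed the Bode–Fano bound [13]. Section 5 obtains an effect of this kind from the knots of a spline, by the tuning known as critical coupling [14]. Section 3 uses a simple case of the singular value bounds of Beckermann and Townsend [15].

### 1.3 Overview of Our Results

Put
$$c:=-\operatorname{tr}A>0 .$$
Theorem 1 shows that, up to a correction, an estimator with a radial kernel does no better than a channel that carries $c$ nats per unit time. It holds on every track and at every time, for roads with nonincreasing spectrum. Theorem 2 shows that the constant $c$ cannot be improved for any controllable plant. For example, suppose the spectral density of the road behaves like $C_0\xi^{-2}$ at high frequency. On a long track, the best mean square error after $q$ laps is then asymptotic to
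$$\frac{2C_0\,v}{\pi^2c\,q}\qquad(q\to\infty).$$
For the quarter car of [1], $c=c_2/m_1+c_2/m_2$, so the damper and the two masses set the limit.

Theorem 3 shows that reweighted multiscale B-spline kernels reach any $L^2$ accuracy in one lap, on any given compact set of continuous roads, however small $c$ is.

The number $c$ is the rate at which the error equations contract volume. This fact alone gives no $L^2$ bound, because the estimator might move the error into functions of large native norm and small $L^2$ norm. The main step in Theorem 1 shows that radial kernels cannot profit from such a transfer. The kernels of Theorem 3 are built to exploit it.

## 2. Reproducing Kernels on the Track

We write $\|f\|^2=L^{-1}\int_\Omega|f|^2$ and $e_n(s)=e^{2\pi ins/L}$. All kernels are real, continuous, symmetric and positive semidefinite. Linear operators are extended to complex valued functions.

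Two normalizations are used in the proofs. Rescaling time makes $v=1$ and leaves $cT$ unchanged. Multiplying $Q$ by a constant and dividing $K$ by the same constant leaves (1.1) unchanged, so we take $B^TPB=1$.

With $y=B^TP(x-\hat x)$ and $g(t)=B^TPe^{At}B$, Equations (1.1) become
$$
y=g*(f-V_Ky),\qquad V_Ky(t)=\int_0^tK(t,s)y(s)\,ds,\qquad \hat f(T,s)=\int_0^TK(s,t)y(t)\,dt, \tag{2.1}
$$
where the convolution is over $[0,t]$. This Volterra equation has a unique solution for every $f\in L^2(\Omega)$, whether or not $f\in H$. The *residual operator*
$$\mathcal R_Tf:=f-\hat f(T,\cdot)$$
is bounded on $L^2(\Omega)$ and on $C(\Omega)$. By Gronwall's inequality it depends continuously, in either operator norm, on $K\in C(\Omega\times\Omega)$. In particular, requiring strict positive definiteness would change none of the infima below.

Let $G(z)=B^TP(z-A)^{-1}B$. For $\operatorname{Re}z\ge0$ and $X=(z-A)^{-1}B$,
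$$2\operatorname{Re}G(z)=2(\operatorname{Re}z)X^*PX+X^*QX>0 .$$
Expanding at infinity gives
$$
\frac1{G(z)}=z+a+\Delta(z),\qquad a=\frac{B^TQB}{2B^TPB}, \tag{2.2}
$$
where $\Delta$ is rational, vanishes at infinity, and has no poles in $\operatorname{Re}z\ge0$.

### 2.1 Radial Kernels

We call $K$ *radial* if $K(s,s')$ depends only on the distance between $s$ and $s'$. Equivalently,
$$K(s,s')=\sum_{n\in\mathbb Z}\lambda_ne_n(s-s'),\qquad \lambda_n=\lambda_{-n}\ge0,\qquad\sum_n\lambda_n<\infty .$$
Periodized Gaussian and Matérn kernels are radial, as are the restrictions of planar radial kernels to the circle. The gain may be any positive scalar, or any positive operator that commutes with rotations.

### 2.2 Multiscale Kernels

Let $N=N^m$ be the centered cardinal B-spline of order $m\ge2$. It is even, nonincreasing on $[0,\infty)$, and supported in $[-m/2,m/2]$. Its integer translates sum to one. Define
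$$N_{j,k}(s)=\sum_{l\in\mathbb Z}N\big(2^j(s/L+l)-k\big),\qquad K_j(s,s')=\sum_{k=0}^{2^j-1}N_{j,k}(s)N_{j,k}(s').$$
The periodic form of the multiscale kernel in [1, 16] is $\kappa=\sum_{j\ge0}2^{j(1-2r)}K_j$, with $r>1/2$. We use the kernels
$$K=\gamma\kappa+\alpha K_j+\alpha'K_J,\qquad \gamma,\alpha,\alpha'>0,\quad j<J. \tag{2.3}$$
These are multiscale kernels in which two level weights have been raised. They also arise from $\kappa$ itself with the bounded, boundedly invertible gain
$$\Gamma^{-1}=\gamma I+\alpha\sum_kN_{j,k}\otimes N_{j,k}+\alpha'\sum_kN_{J,k}\otimes N_{J,k}.$$

### 2.3 Random Roads

A zero mean stationary random road has uncorrelated Fourier coefficients with summable variances $\phi_n=\phi_{-n}$. The mean square error of the map is
$$\mathcal E:=\mathbb E\|\mathcal R_Tf\|^2=\sum_n\phi_n\|\mathcal R_Te_n\|^2 .$$
We compare it with
$$D_\phi(R):=\inf\Big\{\sum_n\phi_ne^{-2h_n}:\ h_n\ge0,\ \sum_nh_n\le R\Big\}.$$
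This is the distortion–rate function, at $R$ nats, of the Gaussian road with these variances [10].

## 3. A Lower Bound for Radial Kernels

**Theorem 1.** *Let $K$ be radial, let $Q,L,v,T$ be arbitrary, and put $\ell(n)=d+\frac92\log_2(2n+2)$. There are numbers $h_n\ge0$ with $\sum_nh_n\le cT$ such that, for every integer $n_0\ge0$,*
$$\sum_{|n|\le n_0}\|\mathcal R_Te_n\|^2\ \ge\ \sum_{|n|\le n_0}e^{-2h_n}-\ell(n_0). \tag{3.1}$$
*Consequently, if $\phi_0\ge\phi_1\ge\cdots$, then*
$$\mathcal E\ \ge\ D_\phi(cT)-(d+5)\phi_0-7\sum_{n\ge1}\frac{\phi_n}n. \tag{3.2}$$

*Proof.* Suppose first that $\lambda_n>0$ for $|n|\le n_1$ and $\lambda_n=0$ otherwise, and that $n_0\le n_1$.

*Step 1: volume.* For $f$ in the span of $\{e_n\}_{|n|\le n_1}$, write the error in the frame of the vehicle:
$$f(s)-\hat f(t,s)=\sum_{|n|\le n_1}\sqrt{\lambda_n}\,u_n(t)\,e_n(s-t).$$
Put $\tilde x=x-\hat x$, $b=(\sqrt{\lambda_n})_n$ and $\Theta=\operatorname{diag}(2\pi n/L)$. Then $(\tilde x,u)$ evolves with the constant matrix
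$$\mathbb A=\begin{bmatrix}A&Bb^T\\-bB^TP&i\Theta\end{bmatrix}.$$
The squared norm $\tilde x^*P\tilde x+u^*u$ has derivative $-\tilde x^*Q\tilde x$. Hence
$$e^{T\mathbb A}=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&U\end{bmatrix}$$
is a contraction in this norm, and $|\det e^{T\mathbb A}|=e^{-cT}$. Let $e^{-h_n}\le1$ be the norm of the column that belongs to $u_n$. Hadamard's inequality, in an orthonormal basis containing the coordinate vectors of $u$, gives $\sum h_n\le cT$.

*Step 2: reciprocity.* The lower right block of $(z-\mathbb A)^{-1}$ is $(z-i\Theta+G(z)bb^T)^{-1}$. This matrix equals its transpose, so $U^T=U$. Therefore
$$
\sum_{|n|\le n_0}\|\mathcal R_Te_n\|^2\ge\sum_{|n|,|n'|\le n_0}\frac{\lambda_{n'}}{\lambda_n}|U_{n'n}|^2\ge\sum_{|n|,|n'|\le n_0}|U_{n'n}|^2 . \tag{3.3}
$$
The last step pairs $(n,n')$ with $(n',n)$ and uses $t+1/t\ge2$. It removes the weights $\lambda_{n'}/\lambda_n$, over which we have no control.

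*Step 3: leakage out of the band.* The lower right block of the identity $\mathbb Ae^{T\mathbb A}=e^{T\mathbb A}\mathbb A$ reads
$$i(\Theta U-U\Theta)=bB^TPE_{12}+E_{21}Bb^T .$$
So $\Theta U-U\Theta$ has rank at most two.

Partition $\{|n|\le n_0\}$ according to whether $n\ge0$ or $n<0$, and according to the integer $l$ with $2^l\le n_0+1-|n|<2^{l+1}$. This gives at most $2\log_2(2n_0+2)$ intervals. Fix one, with midpoint $n_*$ and radius $\varrho<2^{l-1}$. Every index outside the band is at distance at least $2^l+\varrho$ from $n_*$.

Let $X$ be the submatrix of $U$ with columns in this interval and rows outside the band. Let $D_1$ and $D_2$ be the diagonal matrices with entries $n-n_*$ on the row and column indices, respectively. Then $\|D_1^{-1}\|\|D_2\|\le1/3$, and $X-D_1^{-1}XD_2$ has rank at most two. By telescoping, $X-D_1^{-k}XD_2^k$ has rank at most $2k$. Since $\|X\|\le1$, the singular values of $X$ numbered $2k+1$ and $2k+2$ are at most $3^{-k}$. The squared Frobenius norm of $X$ is therefore at most $2\sum_{k\ge0}9^{-k}=9/4$.

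The block $E_{12}$ is a contraction of rank at most $d$, so its squared Frobenius norm is at most $d$. Subtracting these contributions from $\sum_{|n|\le n_0}e^{-2h_n}$ and using (3.3) proves (3.1).

*Step 4: conclusion.* A general radial kernel is the uniform limit of the kernels with coefficients $\lambda_n+n_1^{-2}$ for $|n|\le n_1$. Along a subsequence every $h_n$ converges, and the limits still satisfy $\sum h_n\le cT$. Continuity of $\mathcal R_T$ gives (3.1).

Now multiply (3.1) by $\phi_{n_0}-\phi_{n_0+1}\ge0$ and sum over $n_0$. This yields
$$\mathcal E\ge\sum_n\phi_ne^{-2h_n}-\phi_0\,\ell(0)-\sum_{n\ge1}\phi_n\big(\ell(n)-\ell(n-1)\big).$$
Since $\ell(0)\le d+5$ and $\ell(n)-\ell(n-1)\le7/n$, we obtain (3.2). ∎

The theorem also limits the worst case error over a smoothness class.

**Corollary.** *For every $\mu>0$ there is $C=C(d,\mu)>0$ with the following property. For every radial $K$ and all $Q,L,v,T$, there is a real road $f=\sum f_ne_n$ with $\sum(1+n^2)^\mu|f_n|^2\le1$ and*
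$$\|\mathcal R_Tf\|\ge C(1+cT)^{-\mu}.$$

*Proof.* Take the least $n_0$ with $2n_0+1\ge4\max\{cT,\ell(n_0)\}$. Then $n_0\le C'(d)(1+cT)$. By (3.1) and Jensen's inequality, some $|n|\le n_0$ has $\|\mathcal R_Te_n\|^2\ge e^{-1/2}-1/4>1/3$. Take the real or the imaginary part of $(1+n^2)^{-\mu/2}e_n$. ∎

## 4. Sharpness on Long Tracks

Let $\Phi$ be an even, positive, continuous and integrable spectral density that is nonincreasing on $[0,\infty)$. On a track of length $L$, take $\phi_n=\Phi(2\pi n/L)/L$. The distortion–rate function at $R$ nats per unit length is given, in terms of a parameter $\theta>0$, by
$$R=\frac1{4\pi}\int_{\mathbb R}\log^+\frac\Phi\theta\,d\xi,\qquad D_\Phi(R)=\frac1{2\pi}\int_{\mathbb R}\min\{\Phi,\theta\}\,d\xi. \tag{4.1}$$
For an integer $q\ge1$, let $\mathcal E^*(L,q)$ be the infimum of $\mathcal E$ at time $T=qL/v$ over all radial $K$ and all $Q$.

### 4.1 The Effect of One Lap

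For an even function $k\in L^1(\mathbb R)$ with nonnegative Fourier transform, put $F(z)=\int_0^\infty k(t)e^{-zt}dt$. Then $\operatorname{Re}F\ge0$ on $\operatorname{Re}z\ge0$. With $F$ and $G$ evaluated at $i\xi$, define
$$S(\xi)=1-\frac{2\operatorname{Re}F}{1/G+F},\qquad\text{so that}\qquad 1-|S|^2=\frac{4\operatorname{Re}(1/G)\operatorname{Re}F}{|1/G+F|^2}\ge0. \tag{4.2}$$

**Lemma 1.** *Let $k$ also be continuous and compactly supported, and let $K(s,s')=\sum_lk(s-s'+lL)$. With $v=1$ and $T=qL$,*
$$\lim_{L\to\infty}\mathcal E=\frac1{2\pi}\int\Phi\,|S|^{2q}\,d\xi .$$

*Proof.* The Paley–Wiener theorem [17, Ch. 2] says that a kernel in $L^1(0,\infty)$ has an integrable resolvent if one plus its Laplace transform has no zero in $\operatorname{Re}z\ge0$. Here $1+GF=G(1/G+F)$ has no such zero. Hence $(1/G+F)^{-1}$ is the transform of some $w\in L^1(0,\infty)$. The finite measure $\sigma=\delta_0-k*w$ has Fourier transform $S$.

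Let $k$ be supported in $[-\varrho,\varrho]$ and let $L>(q+1)\varrho$. Suppose $\|f\|_\infty\le1$, and put $f_0=f1_{[0,L)}$. Denote two-sided Laplace transforms by $\mathcal L$ and put $\zeta=e^{-zL}$. For large $\operatorname{Re}z$, Equation (2.1) gives
$$\Big(\frac1G+F+\frac{\zeta\,\mathcal Lk}{1-\zeta}\Big)\mathcal Ly=\frac{\mathcal Lf_0}{1-\zeta},\qquad\text{that is,}\qquad\mathcal Ly=\frac{\mathcal Lw\,\mathcal Lf_0}{1-\zeta\,\mathcal L\sigma}.$$
Hence $y=\sum_{l\ge0}u_l(\cdot-lL)$, where $u_l=w*\sigma^{*l}*f_0$.

Since $u_l$ vanishes to the left of $-l\varrho$, only the terms with $l\le q$ contribute on $[0,qL]$. Each is bounded independently of $L$, and
$$\int_{\mathbb R\setminus[0,L]}|u_l|\le\int|(w*\sigma^{*l})(t)|\min\{|t|,L\}\,dt=o(L).$$
So $y1_{[0,qL]}$ differs from $\sum_{l<q}u_l(\cdot-lL)$ by $o(L)$ in $L^1(\mathbb R)$.

Convolve both functions with $k$ and periodize. The first becomes $\hat f(T,\cdot)$, and the second becomes $f-\sigma^{*q}*f$. Both are bounded independently of $L$. Therefore $\|\mathcal R_Tf-\sigma^{*q}*f\|\to0$, uniformly for $\|f\|_\infty\le1$. Taking $f=e_n$ shows that $\mathcal E$ differs by $o(1)$ from a Riemann sum for the stated integral. These sums converge because $\Phi$ is integrable and monotone on each half-line. ∎

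### 4.2 Design of the Kernel

For a fixed $Q$, define
$$\chi(\xi)=\frac{a\operatorname{Re}\big(1/G(i\xi)\big)}{(a+|\Delta(i\xi)|)^2}.$$
By (2.2), $\chi(\xi)\to1$ as $|\xi|\to\infty$, and $\chi_0\le\chi\le1$ for some $\chi_0>0$.

**Lemma 2.** *Let $v=1$, and let $h\ge0$ be even with $\frac1{2\pi}\int h=a$. Then*
$$\limsup_{L\to\infty}\mathcal E^*(L,q)\le\frac1{2\pi}\int\Phi\,\big[1-\chi\,(1-e^{-2h})\big]^q\,d\xi. \tag{4.3}$$

*Proof.* The right side is continuous in $h\in L^1$, so we may assume that $h$ is a strictly positive Schwartz function. Put
$$\eta(t)=\frac1\pi\int h(\xi)e^{i\xi t}d\xi,\qquad\Lambda(z)=\int_0^\infty\eta(t)e^{-zt}dt,\qquad F(z)=a\coth\frac{\Lambda(z)}2-z .$$
Then $\operatorname{Re}\Lambda(i\xi)=h(\xi)$, and $\operatorname{Re}\Lambda>0$ on the closed right half-plane. Thus $F$ is holomorphic in the half-plane and smooth up to the boundary, and $\operatorname{Re}F(i\xi)>0$.

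Since $\eta(0)=2a$ and $\eta'(0)=0$, integration by parts gives $\Lambda=2a/z+\Lambda_1/z^3$, with $\Lambda_1$ and $\Lambda_1'$ bounded. The function $a\coth(u/2)-2a/u$ is analytic near $u=0$ and vanishes there, while
$$\frac{2a}\Lambda-z=-\frac{\Lambda_1/z}{2a+\Lambda_1/z^2}.$$
It follows that $F$ and $F'$ are $O(1/|z|)$. So $F$ is the Laplace transform of a real function $k$ with $(1+t)k\in L^2(0,\infty)$. The even extension of $k$ is integrable and has Fourier transform $2\operatorname{Re}F(i\xi)>0$.

By construction, $(z+F-a)/(z+F+a)=e^{-\Lambda}$. On the imaginary axis this gives
$$1-e^{-2h}=\frac{4a\operatorname{Re}F}{|i\xi+a+F|^2}.$$
Also $|i\xi+a+F|\ge a$, so $|1/G+F|\le|i\xi+a+F|\,(1+|\Delta|/a)$. By (4.2),
$$1-|S|^2\ge\chi\,(1-e^{-2h}).$$

Finally, convolve $k$ with a narrow triangle function of integral one, and multiply by a wide triangle function of height one. This approximates $k$ in $L^1$ by functions to which Lemma 1 applies. Their multipliers $S$ converge pointwise and are bounded by one, so (4.3) follows. ∎

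**Theorem 2.** *Let $\Phi$ be as above.*

*(i) For every plant and every $q$, $\ \liminf_{L\to\infty}\mathcal E^*(L,q)\ge D_\Phi(qc/v)$.*

*(ii) If $d=1$, then $\lim_{L\to\infty}\mathcal E^*(L,q)=D_\Phi(qc/v)$ for every $q$.*

*(iii) Suppose that $(A,B)$ is controllable and that $\Phi(\xi)\sim C_0|\xi|^{-p}$ at infinity, with $C_0>0$ and $p>1$. As $q\to\infty$, both $\liminf_L\mathcal E^*(L,q)$ and $\limsup_L\mathcal E^*(L,q)$ are asymptotic to*
$$D_\Phi(qc/v)\sim\frac{C_0\,p}{\pi(p-1)}\Big(\frac{2\pi qc}{pv}\Big)^{1-p}. \tag{4.4}$$

*Proof.* Take $v=1$, and let $\theta$ correspond to $R=qc$ in (4.1).

(i) The correction in (3.2) is $O(L^{-1}\log L)$. For $u>0$,
$$\min_{h\ge0}\,(ue^{-2h}+2\theta h)=\min\{u,\theta\}+\theta\log^+(u/\theta)=:\Psi(u).$$
Hence $D_\phi(RL)\ge L^{-1}\sum_n\Psi(\Phi(2\pi n/L))-2\theta R$. By (4.1), the right side tends to $D_\Phi(R)$.

(ii) For $d=1$ we have $a=c$, $\Delta=0$ and $\chi=1$. Apply Lemma 2 with $h=\frac1{2q}\log^+(\Phi/\theta)$.

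(iii) Put $\theta=C_0\Xi^{-p}$ and $\xi=\Xi u$ in (4.1). Dominated convergence gives $R\sim p\Xi/2\pi$ and $D_\Phi(R)\sim\frac{C_0p}{\pi(p-1)}\Xi^{1-p}$. This is (4.4), so only the upper bound remains.

We first show that $a$ can be brought arbitrarily close to $c$. Let $\Sigma>0$ solve $A\Sigma+\Sigma A^T=-BB^T$. Then $B^TPB=\operatorname{tr}(Q\Sigma)$ and $B^T\Sigma^{-1}B=2c$. For $Q$ proportional to $\Sigma^{-1}BB^T\Sigma^{-1}+\epsilon I$, formula (2.2) gives $a\to(2c)^2/(4c)=c$ as $\epsilon\to0$.

Fix $Q$ and a small $\delta>0$. Define $u_0$ by $pu_0+2p\delta/\chi_0=2\pi a$, and put
$$h_1(u)=\frac p2\log^+\frac{u_0}{|u|}+\frac p{\chi_0}\log^+\frac\delta{|u|}.$$
Lemma 2 applies to $h(\xi)=h_1(\xi/q)/q$. It gives
$$q^{p-1}\limsup_L\mathcal E^*(L,q)\le\frac1{2\pi}\int q^p\Phi(qu)\exp\!\big(-q\chi(qu)(1-e^{-2h_1(u)/q})\big)\,du .$$
Here $q^p\Phi(qu)\le C\min\{q^p,|u|^{-p}\}$, and the exponential is at most $\exp(-\chi_0\min\{h_1,q/2\})$. The set where $h_1>q/2$ contributes $O(q^{p-1}e^{-\chi_0q/2})$. Off this set the integrand is at most $C\min\{\delta^{-p},|u|^{-p}\}$. The right side therefore tends to
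$$\frac{C_0}{2\pi}\int|u|^{-p}e^{-2h_1(u)}du\le\frac{C_0\,p}{\pi(p-1)}u_0^{1-p}.$$
Let $\delta\to0$ and then $a\to c$. ∎

## 5. Estimation in One Lap with Multiscale Kernels

The two raised levels in (2.3) play different parts. Level $j$ is tuned so that $y$ resonates with the passage of its knots. Level $J$ is much finer, and it damps the resonance while adding only a small ripple to the map. We study this mechanism first on the unit lattice.

Put
$$\varkappa(t,s)=\sum_{k\in\mathbb Z}N(t-k)N(s-k),\qquad Vy(t)=\int_{-\infty}^t\varkappa(t,s)y(s)\,ds .$$
The function $\varkappa(t,\cdot)$ is a probability density supported within distance $m$ of $t$. If $y$ is $1$-periodic with mean $\bar y$, then $\int_{\mathbb R}\varkappa(t,s)y(s)\,ds=\bar y$. Hence, on $L^2(\mathbb R/\mathbb Z)$,
$$\|V\|\le1,\qquad(V+V^*)y=\bar y. \tag{5.1}$$

### 5.1 Existence of a Resonance

**Lemma 3.** *For every $m\ge2$ there are $\lambda_*>0$ and a real $1$-periodic $C^1$ function $y_0$ with $\bar y_0=0$ and $y_0'+\lambda_*Vy_0=1$.*

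*Proof.* *Step 1: a positive operator.* Let $y$ be continuous, odd and $1$-periodic. With $Z(t)=\int_{-\infty}^tN(s)y(s)\,ds$ we have $Vy(t)=\sum_kN(t+k)Z(t+k)$. Put $\widetilde N=N^{m-1}$, so that $N'(t)=\widetilde N(t+\frac12)-\widetilde N(t-\frac12)$. Differentiation and summation by parts give, for $0<t<\frac12$,
$$(Vy)'(t)=\varkappa(t,t)y(t)-\sum_k\widetilde N(t+k+\tfrac12)\int_t^{t+1}N(s+k)y(s)\,ds .$$
Split the integral at $1-t$, and use the oddness of $y$ about $\frac12$ and about $1$. The result is
$$(Vy)'(t)=\varkappa(t,t)y(t)+\int_0^{1/2}\rho(t,s)y(s)\,ds, \tag{5.2}$$
where
$$
\rho(t,s)=\begin{cases}\displaystyle\sum_{u\in\mathbb Z+1/2}\widetilde N(u+t)\big[N(u+\tfrac12-s)-N(u-\tfrac12+s)\big],&s>t,\\[3mm]
\displaystyle\sum_{u\in\mathbb Z}\widetilde N(u+\tfrac12-t)\big[N(u+s)-N(u-s)\big],&s<t.\end{cases}
$$
Averaging over $u\mapsto-u$ puts each sum in the form
$$\frac12\sum_u\big[\widetilde N(u+t_1)-\widetilde N(u-t_1)\big]\big[N(u+t_2)-N(u-t_2)\big],\qquad t_1,t_2\ge0 .$$
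Both brackets are nonpositive for $u\ge0$ and nonnegative for $u\le0$. Hence $\rho\ge0$.

*Step 2: an eigenfunction.* Compose the right side of (5.2) with the inverse of $-d^2/dt^2$ under Dirichlet conditions on $[0,\frac12]$. This gives a compact positive operator on $C[0,\frac12]$. It maps $\sin2\pi t$ to a function that is at least $(2\pi)^{-2}\min_s\varkappa(s,s)\sin2\pi t$, so its spectral radius is positive. By the Krein–Rutman theorem [18, §19], the spectral radius of such an operator is an eigenvalue with a nonnegative eigenfunction. We obtain $\lambda_*>0$ and a nonzero $y_0\ge0$ with
$$-y_0''=\lambda_*(Vy_0)'\ \text{ on }(0,\tfrac12),\qquad y_0(0)=y_0(\tfrac12)=0,$$
where $y_0$ is extended to an odd $1$-periodic $C^1$ function.

Since $\varkappa(-t,-s)=\varkappa(t,s)$, we have $Vy_0(-t)=-V^*y_0(t)=Vy_0(t)$. So $y_0'+\lambda_*Vy_0$ is even, periodic and constant on $[0,\frac12]$, and is therefore constant everywhere. By (5.1) its value is
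$$\lambda_*(Vy_0,1)=-\lambda_*(y_0,\psi),\qquad\psi:=V1-\tfrac12 .$$
It remains to show that $\psi$ is odd and has no zero in $(0,\frac12)$. The constant is then nonzero, and we divide $y_0$ by it.

*Step 3: the sign of $\psi$.* With $I(t)=\int_0^tN$ we have $\psi(t)=\frac12\sum_k(I^2)'(t+k)$. This function is odd and $1$-periodic, so it is odd about every point of $\frac12\mathbb Z$. Let $t_0=m/2$, which is a knot. On $(t_0,t_0+1)$, $\psi$ is a polynomial of degree at most $2m-1$.

Fix $0\le l\le m-1$. By oddness, $\psi^{(2l)}(t_0+\frac12)=0$, and $\psi^{(2l)}(t_0+)$ is half the jump of $\psi^{(2l)}$ at $t_0$. In Leibniz's formula for $(I^2)^{(2l+1)}$, only the terms containing $I^{(m)}$ can jump. So the jump is zero if $2l+1<m$. Otherwise it equals
$$\binom{2l+1}m\int I^{(2l+1-m)}\,dI^{(m)}=(-1)^{m-l}\binom{2l+1}m\int\big(N^{(l)}\big)^2dt,$$
by $m-l$ integrations by parts.

Thus on $(t_0,t_0+\frac12)$ the polynomials $p_l=(-1)^{m-l}\psi^{(2l)}$ are nonnegative at the left end and zero at the right end, and they satisfy $p_l''=-p_{l+1}$. The last one, $p_{m-1}$, is linear and positive at the left end. By concavity and descending induction, every $p_l$ is positive on the open interval. The case $l=0$, with oddness and periodicity, proves the claim. ∎

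### 5.2 Stability and Tuning

For $\lambda,\beta>0$ consider
$$y'+\beta y+\lambda Vy=u. \tag{5.3}$$

**Lemma 4.** *The solution of (5.3) on $t\ge0$ that vanishes for $t\le0$ is $y(t)=\int_0^t\mathsf G(t,s)u(s)\,ds$, where $|\mathsf G(t,s)|\le Ce^{-\nu(t-s)}$ for some $C,\nu>0$. For $u=1$ there is a unique $1$-periodic solution $y_{\lambda,\beta}$. It depends continuously on $(\lambda,\beta)$, and*
$$\int_0^t\mathsf G(t,s)\,ds=y_{\lambda,\beta}(t)+O(e^{-\nu t}).$$

*Proof.* Put $w_k(t)=\int_{-\infty}^tN(s-k)y(s)\,ds$. Between consecutive knots, (5.3) is a linear ODE for $y$ and the $m$ coefficients $w_k$ whose splines are active:
$$y'=-\beta y-\lambda\sum_kN(t-k)w_k+u,\qquad w_k'=N(t-k)y .$$
At each knot one coefficient is dropped, and a new one enters with value zero. After relabeling, this is a finite dimensional system of period one.

For $u=0$, the energy $|y|^2+\lambda\sum_{\rm active}|w_k|^2$ has derivative $-2\beta|y|^2$ and does not increase at knots. So the period map is a contraction. An eigenvalue of modulus one would give a nonzero solution of constant energy. Along it $y\equiv0$, the $w_k$ are constant, and every dropped coefficient is zero. Since every coefficient is eventually dropped, this is impossible. The period map therefore has spectral radius less than one. Variation of constants gives the bound on $\mathsf G$. For $u=1$ the period map is affine, and its unique, exponentially attracting fixed point gives $y_{\lambda,\beta}$. ∎

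**Lemma 5.** *For every $\epsilon>0$ there are $\lambda,\beta>0$ such that*
$$\lambda\,\bar y_{\lambda,\beta}=1,\qquad2\beta\|y_{\lambda,\beta}\|_\infty\le\epsilon .$$

*Proof.* Write $y=y_{\lambda,\beta}$. Pairing (5.3) with $y$ and using (5.1) gives
$$\beta\|y\|^2+\tfrac\lambda2\bar y^2=\bar y. \tag{5.4}$$
In particular $\bar y>0$.

For $\lambda=1$, the mean zero part of (5.3) gives $2\pi\|y-\bar y\|\le\|y\|$, and so $\|y\|^2\le2\bar y^2$. By (5.4), $\lambda\bar y\ge(2\beta+\frac12)^{-1}$. This exceeds $1$ when $\beta<\frac14$.

For $\lambda=\lambda_*$, pair (5.3) with $y_0$. Since $V^*y_0=-Vy_0$, Lemma 3 gives $\bar y=\beta(y,y_0)$. With (5.4) this yields $\|y\|\le\|y_0\|$. Hence $\lambda\bar y\le\lambda_*\beta\|y_0\|^2$, which is less than $1$ for small $\beta$.

For each small $\beta$, continuity now gives a $\lambda$ between $1$ and $\lambda_*$ with $\lambda\bar y=1$. For this $\lambda$, (5.4) says that $\|y\|^2=1/(2\lambda\beta)$. Finally,
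$$\|y\|_\infty\le\|y\|+\|y'\|\le1+(1+\beta+\lambda)\|y\|,$$
so $\beta\|y\|_\infty=O(\sqrt\beta)$. ∎

### 5.3 Convergence of the One-Lap Estimates

**Theorem 3.** *Fix $m\ge2$, $r>1/2$ and any $A,B,Q,L,v$ as in (1.1). Let $T=L/v$ and $\epsilon>0$. There is a sequence of kernels of the form (2.3), indexed by all large $j$, whose residual operators $\mathcal R_T^{(j)}$ are uniformly bounded on $C(\Omega)$ and satisfy*
$$\limsup_{j\to\infty}\ \sup_{f\in\mathcal C}\ \sup_{s\in\Omega'}\big|\mathcal R^{(j)}_Tf(s)\big|\le\epsilon\sup_{f\in\mathcal C}\|f\|_\infty \tag{5.5}$$
*for every compact $\mathcal C\subset C(\Omega)$ and every closed arc $\Omega'$ that omits the starting point. Consequently, with infima over the kernels (2.3),*
$$\inf_K\sup_{f\in\mathcal C}\|\mathcal R_Tf\|=0\qquad\text{and}\qquad\inf_K\mathcal E=0$$
*for every such $\mathcal C$ and every stationary road of finite variance.*

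*Proof.* Rescale so that $L=v=1$. By (2.2), Equation (2.1) is equivalent to
$$\dot y+\mathcal Dy+V_Ky=f,\qquad y(0)=0,$$
where $\mathcal D$ is causal convolution with the finite measure whose transform is $a+\Delta$. Take $\lambda,\beta$ from Lemma 5, and put
$$M=2^j,\qquad\alpha=\lambda M^2,\qquad\alpha'=2\beta M\,2^J .$$

*Step 1: an idealized fine level.* On $[0,1]$, define $y^\circ$ and $f^\circ$ by
$$\dot y^\circ+\mathcal Dy^\circ+\beta My^\circ+\alpha V_{K_j}y^\circ=f,\qquad y^\circ(0)=0,$$
$$f^\circ(s)=\alpha\int_0^1K_j(s,t)y^\circ(t)\,dt+2\beta My^\circ(s).$$
Let $M>2m$. The function $Y(\tau)=My^\circ(\tau/M)$, extended by zero to $\tau<0$, satisfies
$$Y'+\beta Y+\lambda VY=f(\tau/M)-r_1(\tau)-r_2(\tau),\qquad0\le\tau\le M .$$
The term $r_1$ comes from $\mathcal D$ and obeys $|r_1(\tau)|\le CM^{-1}\sup_{[0,\tau]}|Y|$. The term
$$r_2(\tau)=\lambda\int_0^\tau\varkappa(\tau,\tau'+M)Y(\tau')\,d\tau'$$
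comes from closing the track. It vanishes for $\tau\le M-m$ and is bounded by $\lambda\sup_{[0,m]}|Y|$.

Apply Lemma 4, first on $[0,M-m]$ and then on $[0,M]$. For large $M$ the contribution of $r_1$ can be absorbed, and we get $\sup|Y|\le C_1\|f\|_\infty$ with $C_1$ independent of $j$.

The set $\mathcal C$ is bounded and equicontinuous. Lemma 4 therefore also gives
$$Y(\tau)=f(\tau/M)\,y_{\lambda,\beta}(\tau)+o(1)\qquad(j\to\infty),$$
uniformly for $f\in\mathcal C$ and for $\tau/M$ in compact subsets of $(0,1)$. For such $s=\tau/M$,
$$
\begin{aligned}
f^\circ(s)&=\lambda\int\varkappa(\tau,\tau')Y(\tau')\,d\tau'+2\beta Y(\tau)\\
&=f(s)\big(\lambda\bar y_{\lambda,\beta}+2\beta y_{\lambda,\beta}(\tau)\big)+o(1).
\end{aligned}
$$
By Lemma 5, $|f^\circ(s)-f(s)|\le\epsilon\|f\|_\infty+o(1)$.

*Step 2: the actual fine level.* Fix $j$, let $\|f\|_\infty\le1$, and let $y$ be the solution for $K=\alpha K_j+\alpha'K_J$. Constants in this step may depend on $j$, but not on $J$ or $f$.

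The function $2^JK_J(t,\cdot)$ is a probability density supported within distance $m2^{-J}$ of $t$. By Gronwall's inequality, $y$ and $\dot y$ are bounded. For $m2^{-J}\le t\le1-m2^{-J}$ it follows that
$$\alpha'V_{K_J}y(t)=2\beta M\,(V1)(2^Jt)\,y(t)+O(2^{-J}).$$
By (5.1), the periodic function $V1$ has mean $\frac12$. Integration by parts therefore gives
$$\int_0^t\big(\alpha'V_{K_J}y-\beta My\big)\,ds=O(2^{-J}),\qquad0\le t\le1 .$$
Subtract the integrated equations for $y$ and $y^\circ$, and apply Gronwall's inequality again. This gives $\|y-y^\circ\|_\infty=O(2^{-J})$.

Level $J$ contributes $\alpha'\int_0^1K_J(s,t)y(t)\,dt$ to the map. This is bounded everywhere by $2\beta M\|y\|_\infty$, and it equals $2\beta My(s)+O(2^{-J})$ for $m2^{-J}\le s\le1-m2^{-J}$. We can thus choose $J=J(j)$ so large that, whenever $\|f\|_\infty\le1$,
$$|\hat f(1,\cdot)-f^\circ|\le1/j\ \text{ on }[1/j,\,1-1/j],\qquad\|\hat f(1,\cdot)\|_\infty\le(\lambda+2\beta)C_1+1 .$$

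*Step 3: the remaining levels.* Choose $\gamma=\gamma(j)>0$ so small that adding $\gamma\kappa$ changes the residual operator by at most $1/j$ in norm on $C(\Omega)$. This proves uniform boundedness and (5.5).

Letting $\Omega'$ exhaust the track gives $\limsup_j\sup_{\mathcal C}\|\mathcal R^{(j)}_Tf\|\le\epsilon\sup_{\mathcal C}\|f\|_\infty$. Applying this to each $e_n$ and using dominated convergence gives $\limsup_j\mathcal E\le\epsilon^2\sum_n\phi_n$. Since $\epsilon$ is arbitrary, both infima are zero. ∎

## 6. Conclusions

At constant speed on a circular track, the two kernel families proposed in [1] have different limits. For radial kernels, no choice of shape, width or scalar gain improves on the rate–distortion bound (3.2) at $-\operatorname{tr}A$ nats per unit time. To change this rate one must change the matrix of the state error equation, for example by feeding back $x-\hat x$. For reweighted multiscale kernels, one lap suffices for any $L^2$ accuracy on a given compact set of continuous roads.

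Sharpness is proved only in the limit of long tracks. On a fixed track we have only the lower bound. That bound needs rotational symmetry, so it does not cover variable speed or projection onto finitely many kernel centers. The kernels of Theorem 3 use large, finely tuned weights, and the theorem makes no claim about measurement noise or about the error in the native norm. It would be of interest to know how much of their advantage survives a bound on the weights.

## References

[1] P. Bobade, S. Majumdar, S. Pereira, A. J. Kurdila and J. B. Ferris. Adaptive estimation for nonlinear systems using reproducing kernel Hilbert spaces. arXiv:1707.01567, 2017.

[2] J. Guo, S. T. Paruchuri and A. J. Kurdila. Partial persistence of excitation in RKHS embedded adaptive estimation. arXiv:2002.07963, 2020.

[3] S. T. Paruchuri, J. Guo and A. Kurdila. Sufficient conditions for parameter convergence over embedded manifolds using kernel techniques. arXiv:2009.02866, 2020.

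[4] J. Guo, S. T. Paruchuri and A. J. Kurdila. Approximations of the reproducing kernel Hilbert space (RKHS) embedding method over manifolds. arXiv:2007.06163, 2020.

[5] N. M. Boffi, S. Tu and J.-J. E. Slotine. Nonparametric adaptive control and prediction: theory and randomized algorithms. *Journal of Machine Learning Research*, 2022.

[6] W. Messner, R. Horowitz, W.-W. Kao and M. Boals. A new adaptive learning rule. *IEEE Transactions on Automatic Control*, 1991.

[7] M. Bodson, A. Sacks and P. Khosla. Harmonic generation in adaptive feedforward cancellation schemes. *IEEE Transactions on Automatic Control*, 1994.

[8] M. Raginsky. Divergence-based characterization of fundamental limitations of adaptive dynamical systems. arXiv:1010.2286, 2010.

[9] N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 2004.

[10] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

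[11] R. M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. *Journal of the Franklin Institute*, 1950.

[12] D. C. Youla. A new theory of broad-band matching. *IEEE Transactions on Circuit Theory*, 1964.

[13] A. Shlivinski and Y. Hadad. Beyond the Bode–Fano bound: wideband impedance matching for short pulses using temporal switching of transmission-line parameters. arXiv:1805.03704, 2018.

[14] H. A. Haus. *Waves and Fields in Optoelectronics*. Prentice-Hall, 1984.

[15] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494, 2016.

[16] R. Opfer. Multiscale kernels. *Advances in Computational Mathematics*, 2006.

[17] G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[18] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
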